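\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{enumerate}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mC}{\mathcal C}
\newcommand{\EB}{\mathcal E_{\mathrm{BC}}}
\newcommand{\EM}{\mathcal E_{\mathrm{MAC}}}
\newcommand{\pB}{p_{\mathrm{BC}}}
\newcommand{\pM}{p_{\mathrm{MAC}}}
\newcommand{\tN}{\tilde N}

\newtheorem{thm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{Degraded Broadcast Channel Games: The Exact Price of Anarchy and the Limits of MIMO MAC-BC Game Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Games with a shared power budget have been proposed as a way to operate multi-antenna networks without a central optimizer. For the Gaussian broadcast channel (BC) and the sum power multiple access channel (MAC), Yerramalli, Jain and Mitra stated that all generalized Nash equilibria (GNEs) are Pareto-optimal and that the two games have the same equilibrium rates. This paper shows that both statements fail with two users and two antennas, and determines how much of them survives on aligned and degraded BCs under the capacity-achieving encoding order. The loss of a GNE is the largest factor by which all its rates can be raised simultaneously. With $K$ receivers and $n$ antennas, the supremum of the loss in the BC game is shown to be the positive root $\alpha_{K,n}$ of $\sum_{i=1}^{K}(n-1)^{i-1}\alpha^{-i}=1$. This root is the golden ratio for $K=n=2$, grows as $n^{1-1/K}$ for fixed $K$, and tends to $n$ as $K\to\infty$. In the dual MAC game, the supremum over all $K$ and $n$ is exactly $2$. Along any ray of rate vectors, the ratio of MAC to BC equilibrium rates lies between $1/2$ and $\alpha_{K,n}$. The upper limit is sharp for every $K$ and $n$, and the lower limit is the best universal constant. Within this class, the channels on which either of the original statements holds at all powers are characterized.
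\end{abstract}

\section{Introduction}
\label{sec:intro}

When the users of a wireless network choose their own signals, the network settles at an equilibrium, which need not be a point that an operator would select. The case for decentralized operation thus depends on how much rate is given up at equilibrium. The question is delicate with multiple antennas, where a user chooses spatial directions as well as a power level. A price on power controls how much the user transmits, but gives it no reason to avoid the directions that other users need.

Yerramalli, Jain and Mitra \cite{YJM12,YJM13} modeled the MIMO Gaussian broadcast channel (BC) with dirty paper coding as a game in which each receiver selects the covariance of its own signal. A common power budget couples the choices, so the solution concept is the generalized Nash equilibrium (GNE), and a regulator selects among the GNEs through the weights of Rosen \cite{Rosen65}. The multiple access channel (MAC) with a sum power constraint is treated likewise. Two of the main conclusions of \cite{YJM13} are that every GNE is Pareto-optimal \cite[Thm.~5]{YJM13} and that the BC and its dual MAC have identical equilibrium rate regions \cite[Thm.~6]{YJM13}. The first is worked out in detail for the aligned and degraded BC (ADBC) \cite[Ex.~1]{YJM13}.

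The efficiency of selfish signaling has been studied more often for the MAC with individual power constraints. In \cite{Yu04}, one round of successive water-filling is shown to come within an additive gap of the sum capacity, the gap being linear in the number of users and in the number of receive antennas. The work in \cite{Lai08} identifies boundary points of the fading MAC that selfish users can and cannot be made to reach, and \cite{Belmega11} studies MIMO MAC games with successive cancellation. On the centralized side, the optimal power allocation for parallel BCs is derived in \cite{Tse}, and optimal inputs of MIMO networks are known to have a \emph{polite} water-filling form, which accounts for the interference caused to others \cite{Liu10}. These results suggest that selfish water-filling is not optimal in general. We are not aware of an earlier result that determines how far the GNEs can be from the boundary of the BC capacity region, or from the GNEs of the dual game.

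In this paper, we determine both distances for ADBCs under the encoding order that achieves capacity. We measure the loss of a GNE by the largest factor by which all rates can be raised at once, in the spirit of approximate Pareto efficiency \cite{Aumann10}, and borrow the name \emph{price of anarchy} \cite{KP99} for its supremum. Our main result is that the price of anarchy of the BC game with $K$ receivers and $n$ antennas is the unique positive root $\alpha_{K,n}$ of
\begin{equation}
\frac{1}{\alpha}+\frac{n-1}{\alpha^{2}}+\cdots+\frac{(n-1)^{K-1}}{\alpha^{K}}=1 .
\label{e:alpha}
\end{equation}
The upper bound holds at every power and for noise covariances that need not commute. The matching examples are parallel channels, and no other GNE dominates the inefficient one, so the loss cannot be removed by a better choice of weights. Our proof adapts the channel enhancement idea of \cite{Weingarten06}, applying it at an equilibrium instead of an optimal point. Minkowski's determinant inequality plays the role that the entropy power inequality has in \cite{Bergmans74}.

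The dual MAC has the same capacity region \cite{Vishwanath03}, but its game behaves differently. We show that its loss never exceeds $2$, and that $2$ is approached as $K$ and $n$ grow. The upper bound is a weighted form of the classical argument for greedy and equilibrium solutions of submodular problems \cite{FNW78,Vetta02}. On the extremal channels for either game, the other game has a nearly optimal GNE on the same ray. This yields a sharp approximate duality in place of the exact one. We also show that the exact duality holds at all powers only if the noise covariances are all equal or all white, and that no approximate duality holds under the opposite encoding order.

Section \ref{sec:prelim} defines the games and describes their equilibria. Sections \ref{sec:BC} and \ref{sec:MAC} derive the price of anarchy for the BC and for the sum power MAC. Section \ref{sec:pareto} characterizes the ADBCs on which every GNE is Pareto-optimal and gives a small counterexample. Section \ref{sec:duality} treats the duality, and Section \ref{sec:conclusions} concludes.

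\section{Preliminaries}
\label{sec:prelim}

Covariance matrices are real, symmetric and $n\times n$. We write $|A|$ for the determinant of $A$ and $A^{+}$ for its positive part. Inequalities between vectors are componentwise. Logarithms are natural, and the factor $1/2$ common to all rates is dropped. For $X\succeq0$ and $Z\succ0$, let
\[
\phi(X,Z)=\log|Z+X|-\log|Z|=\log\bigl|I+X^{1/2}Z^{-1}X^{1/2}\bigr| .
\]
The second form shows that $\phi$ is nonnegative and nonincreasing in $Z$.

\subsection{Signal Model and the Two Games}

In an ADBC, receiver $k$ observes the transmitted vector in Gaussian noise of covariance $N_k$, where
\begin{equation}
0\prec N_1\preceq N_2\preceq\cdots\preceq N_K .
\label{e:degraded}
\end{equation}
In the \emph{BC game}, player $k$ chooses $Q_k\succeq0$ and spends power $\Tr Q_k$. Put $S_k=Q_1+\cdots+Q_k$ and $S_0=0$. With the encoding order $K,\ldots,1$, the utility of player $k$ is the rate
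\[
v_k(Q)=\phi(Q_k,N_k+S_{k-1}).
\]

The dual MAC has output $\sum_k N_k^{-1/2}\underline{x}_k+\underline{z}$ with $\underline{z}\sim\mathcal N(0,I)$, and the corresponding decoding order is $1,\ldots,K$. In the \emph{MAC game}, we describe the strategy of player $k$ by its received covariance $T_k\succeq0$. Its transmit covariance is $N_k^{1/2}T_kN_k^{1/2}$ and its power is $\Tr[N_kT_k]$. Put $\Sigma_k=I+T_k+\cdots+T_K$ and $\Sigma_{K+1}=I$. The utility is
\[
u_k(T)=\log|\Sigma_k|-\log|\Sigma_{k+1}|
=\phi\bigl(N_k^{1/2}T_kN_k^{1/2},\,N_k^{1/2}\Sigma_{k+1}N_k^{1/2}\bigr).
\]
With $N_0=0$, the total power can be written as
\begin{equation}
\sum_{k=1}^K\Tr[N_kT_k]=\sum_{k=1}^K\Tr\bigl[(N_k-N_{k-1})(\Sigma_k-I)\bigr].
\label{e:MACpower}
\end{equation}
For a second profile $Q'$ or $T'$, the corresponding sums are denoted by $S'_k$ and $\Sigma'_k$.

\begin{mydef}
In either game, a profile is \emph{feasible} if its total power is at most the budget $P>0$. It is a \emph{GNE} if it is feasible and no player can raise its own utility by a unilateral change that keeps the profile feasible. The sets of GNE rate vectors are denoted by $\EB(P)$ and $\EM(P)$.
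\end{mydef}

We use two known results. By \cite{Weingarten06}, the capacity region $\mC(P)$ of the ADBC consists of the vectors $R\ge0$ such that $R\le v(Q)$ for some feasible $Q$. By \cite{Vishwanath03}, a vector equals $v(Q)$ for some feasible $Q$ if and only if it equals $u(T)$ for some feasible $T$. Cooperating players can therefore reach all of $\mC(P)$ in both games.

\subsection{Characterization of the Equilibria}

Let $Z\succ0$ have eigenvalues $z_j$. The unique maximizer of $\phi(X,Z)$ under a trace constraint is the water-filling solution $X=(wI-Z)^{+}$, with a level $w\ge\min_j z_j$ that exhausts the constraint. Its rate is $\sum_j\max\{0,\log(w/z_j)\}$, and no covariance attains this rate with less power. Working in an eigenbasis of $Z$, and using $w-z\le w\log(w/z)$, we have
\begin{equation}
Z+X\succeq wI,\qquad \phi(X,Z)=\log\frac{w^n}{|wI-X|},\qquad \Tr X\le w\,\phi(X,Z).
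\label{e:wf}
\end{equation}
We call a profile a \emph{water-filling profile} if the transmit covariance of each player $k$ has this form, with some level $w_k$. Here $Z=N_k+S_{k-1}$ in the BC game and $Z=N_k^{1/2}\Sigma_{k+1}N_k^{1/2}$ in the MAC game.

\begin{lemma}
\label{lem:basic}
The following hold in both games. Parts (a) and (b) do not require the ordering in (\ref{e:degraded}).
\begin{enumerate}[(a)]
\item The GNEs are the water-filling profiles of total power exactly $P$.
\item Each $R\ge0$ is the rate vector of exactly one water-filling profile. Its total power, denoted by $\pB(R)$ or $\pM(R)$, is continuous in $R$ and tends to infinity with $\|R\|$.
\item If all $N_k$ are diagonal, then $\pB$ and $\pM$ are strictly increasing in each coordinate.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) If some power is unused, any player gains by adding a small multiple of $I$ to its covariance. Otherwise, each player is limited to its present power and faces the single user problem above.

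(b) Construct the profile one player at a time, starting from player $1$ in the BC and from player $K$ in the MAC. The water-filling rate is continuous in $(w,Z)$ and increases strictly from $0$ to $\infty$ on $w\ge\min_jz_j$. Hence the level is determined uniquely and continuously by $Z$ and the rate. The last claim holds because bounded power gives bounded rates.

(c) All matrices are now diagonal, and the level is nondecreasing in the rate and in each $z_j$. Entrywise, $S_k=\max\{S_{k-1},w_kI-N_k\}$ and $\Sigma_k=\max\{\Sigma_{k+1},w_kN_k^{-1}\}$. By induction, all $S_k$ and $\Sigma_k$ are nondecreasing in $R$. Suppose that $R_i$ increases strictly. The identity $|N_k+S_k|=e^{R_k}|N_k+S_{k-1}|$ shows that $S_k$ changes for every $k\ge i$, so $\Tr S_K$ increases. In the MAC, $|\Sigma_1|=e^{R_1+\cdots+R_K}$ increases, and hence so does the first term on the right of (\ref{e:MACpower}).
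\end{IEEEproof}

Thus $\EB(P)=\{R:\pB(R)=P\}$ and $\EM(P)=\{R:\pM(R)=P\}$, and both sets meet every ray in the nonnegative orthant. More precisely, if $R\ne0$ has water-filling power at most $P$, then $tR$ is a GNE rate vector of that game for some $t\ge1$. On diagonal channels, each ray contains exactly one GNE rate vector of each game, and no GNE dominates another GNE of the same game.

\emph{Remark:} A GNE with levels $w_k$ is a normalized equilibrium in the sense of \cite{Rosen65} for the weights $r_k=w_k$. All our results therefore apply equally to normalized equilibria (see also \cite[Prop.~1]{YJM13}).

\subsection{Efficiency of an Equilibrium}

\begin{mydef}
The \emph{loss} of a GNE with rate vector $R$ is $\ell(R)=\max\{t: tR\in\mC(P)\}$.
\end{mydef}

A Pareto-optimal GNE has loss $1$. Since $\mC(P)$ is convex and closed under lowering rates, a supporting hyperplane at $\ell(R)R$ gives
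\[
\ell(R)=\min_{\gamma\ge0,\ \gamma\cdot R>0}\ \max_{R'\in\mC(P)}\frac{\gamma\cdot R'}{\gamma\cdot R}.
\]
In other words, the GNE is judged by the weighted sum rate most favorable to it, and a lower bound on the loss applies to all weighted sum rates at once.

\section{The Price of Anarchy of the Broadcast Channel Game}
\label{sec:BC}

\subsection{An Upper Bound at All Powers}

We begin with a determinant inequality. It concerns a signal $S$ whose sum with the noise is white. If another signal carries at least $a\ge1$ times as much information as $S$, then it continues to do so when white noise is added.

\begin{lemma}
\label{lem:white}
Let $S,S'\succeq0$, $a\ge1$ and $w>\lambda_{\max}(S)$. If
\begin{equation}
\phi(S',xI-S)\ge a\,\phi(S,xI-S)
\label{e:white}
\end{equation}
holds for $x=w$, then it holds for all $x\ge w$.
\end{lemma}
\begin{IEEEproof}
Let $\psi(y)=|I-yS|^{-(a-1)/n}$ for $0\le y\le1/w$. Subtracting $\phi(S,xI-S)=-\log|I-S/x|$ from both sides and exponentiating, we see that (\ref{e:white}) is equivalent to
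\[
|xI-S+S'|^{1/n}-x\ \ge\ x\bigl(\psi(1/x)-1\bigr).
\]
Minkowski's determinant inequality gives $|A+gI|^{1/n}\ge|A|^{1/n}+g$ for $A\succ0$ and $g\ge0$. Hence the left side is nondecreasing in $x$. The function $\psi$ is the exponential of a convex function, so it is convex, and $\psi(0)=1$. The right side is the slope of the chord of $\psi$ over $[0,1/x]$, and is therefore nonincreasing in $x$.
\end{IEEEproof}

\begin{thm}
\label{thm:upper}
For every ADBC with $K$ receivers and $n$ antennas, every $P>0$ and every $R\in\EB(P)$, we have $\ell(R)\le\alpha_{K,n}$.
\end{thm}
\begin{IEEEproof}
Let $Q$ be the GNE with rates $R$. Suppose that some feasible $Q'$ satisfies $v(Q')\ge\alpha R$ with $\alpha>\alpha_{K,n}$.

A player with $Q_k=0$ may be deleted from both profiles. This leaves $Q$ a GNE and does not lower the remaining rates under $Q'$. Since $\alpha_{K,n}$ is nondecreasing in $K$, we may assume that $Q_k\neq0$ for all $k$. Define $a_k$ by $1/a_k=\sum_{i=1}^k(n-1)^{i-1}\alpha^{-i}$. Then
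\begin{equation}
\alpha=a_1\ge a_2\ge\cdots\ge a_K>1,\qquad \frac{\alpha}{a_k}=1+\frac{n-1}{a_{k-1}}\quad(k\ge2).
\label{e:ak}
\end{equation}

\emph{Step 1: An enhanced channel.} Let $f_k=\lambda_{\min}(N_k+S_{k-1})>0$. As $Q_k\ne0$, we have $f_k<w_k$ and $\lambda_{\max}(Q_k)=w_k-f_k$. For $k\ge2$, degradedness and (\ref{e:wf}) give $N_k+S_{k-1}\succeq N_{k-1}+S_{k-1}\succeq w_{k-1}I$, so that
\begin{equation}
w_{k-1}\le f_k<w_k .
\label{e:interlace}
\end{equation}
Consequently $\lambda_{\max}(S_k)\le\sum_{i\le k}(w_i-f_i)\le w_k-f_1<w_k$. Define
\[
\tN_k=w_kI-S_k\succ0,\qquad B_k=\tN_k+S_{k-1}=w_kI-Q_k .
\]
By (\ref{e:wf}), $\tN_k\preceq N_k$ and $R_k=\log(w_k^n/|B_k|)$. Replacing $N_k$ by $\tN_k$ thus preserves the rates of $Q$ and does not lower those of $Q'$:
\begin{equation}
\phi(Q_k,\tN_k+S_{k-1})=R_k,\qquad \phi(Q'_k,\tN_k+S'_{k-1})\ge\alpha R_k .
\label{e:enh}
\end{equation}
The smallest eigenvalue of $B_k$ is $f_k$ and the others are at most $w_k$, so $|B_k|\le f_kw_k^{n-1}$. This gives $R_k\ge\log(w_k/f_k)$, and then
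\begin{equation}
\log|B_k|\le n\log f_k+(n-1)\log\frac{w_k}{f_k}\le n\log f_k+(n-1)R_k .
\label{e:rank}
\end{equation}

\emph{Step 2: An invariant.} Let $U_k=\phi(S_k,\tN_k)$ and $U'_k=\phi(S'_k,\tN_k)$. We show by induction that
\begin{equation}
U'_k\ge a_kU_k,\qquad k=1,\ldots,K.
\label{e:inv}
\end{equation}
For $k=1$ this is (\ref{e:enh}). Let $k\ge2$ and put $M=f_kI-S_{k-1}$. The induction hypothesis is (\ref{e:white}) for $S=S_{k-1}$, $S'=S'_{k-1}$, $a=a_{k-1}$ and $x=w_{k-1}$. By (\ref{e:interlace}) and Lemma \ref{lem:white},
\begin{equation}
\phi(S'_{k-1},M)\ge a_{k-1}\,\phi(S_{k-1},M).
\label{e:afterwhite}
\end{equation}
Now put $J=\phi(S_{k-1},\tN_k)$ and $J'=\phi(S'_{k-1},\tN_k)$, and note that $\tN_k=B_k-S_{k-1}\succeq M\succ0$. Then
\begin{align*}
J'-J&=\log|\tN_k+S'_{k-1}|-\log|B_k|\\
&\ge\log|M+S'_{k-1}|-n\log f_k-(n-1)R_k\\
&=\phi(S'_{k-1},M)-\phi(S_{k-1},M)-(n-1)R_k\\
&\ge(a_{k-1}-1)\,\phi(S_{k-1},M)-(n-1)R_k\\
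&\ge(a_{k-1}-1)\,J-(n-1)R_k .
\end{align*}
The first inequality uses $\tN_k\succeq M$ and (\ref{e:rank}), the second uses (\ref{e:afterwhite}), and the third uses $\tN_k\succeq M$ and $a_{k-1}\ge1$. Hence $a_{k-1}J\le J'+(n-1)R_k$.

By (\ref{e:enh}), $U_k=J+R_k$ and $U'_k\ge J'+\alpha R_k$. Using (\ref{e:ak}) and $J'\ge0$, we obtain
\[
U_k\le\frac{J'}{a_{k-1}}+\Bigl(1+\frac{n-1}{a_{k-1}}\Bigr)R_k\le\frac{J'+\alpha R_k}{a_k}\le\frac{U'_k}{a_k},
\]
which proves (\ref{e:inv}).

\emph{Step 3: The power constraint.} Since $\Tr S'_K\le P=\Tr S_K$, the arithmetic-geometric mean inequality gives
\[
U'_K-U_K=\log|w_KI-S_K+S'_K|-n\log w_K\le0 .
\]
This contradicts (\ref{e:inv}), because $a_K>1$ and $U_K>0$.
\end{IEEEproof}

\subsection{A Matching Construction}

In the following channel, one coordinate is equally good for all receivers, while the quality of the other $n-1$ coordinates falls from one receiver to the next. Selfish receivers all crowd into the first coordinate. It is much better to reserve that coordinate for the weakest receiver.

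\begin{thm}
\label{thm:lower}
For all $K$ and $n$ and every $t<\alpha_{K,n}$, there are an ADBC with $K$ receivers, $n$ antennas and diagonal noise covariances, a power $P$, and $R\in\EB(P)$ with $\ell(R)>t$. Hence the price of anarchy of the BC game on ADBCs is exactly $\alpha_{K,n}$.
\end{thm}
\begin{IEEEproof}
If $K=1$ or $n=1$, then $\alpha_{K,n}=1$ and there is nothing to prove. Otherwise, let $\alpha=\alpha_{K,n}$ and $d_k=(n-1)^{K-k}/\alpha^{K-k+1}$. Then
\[
\sum_{k=1}^Kd_k=1,\qquad \alpha d_k=(n-1)d_{k+1}\quad(k<K),\qquad \alpha d_K=1 .
\]
Put $w_k=(1+P)^{d_1+\cdots+d_k}$, so that $w_0=1$ and $w_K=1+P$, and consider
\begin{equation}
N_k=\diag(1,w_k,\ldots,w_k),\qquad Q_k=\diag(w_k-w_{k-1},0,\ldots,0).
\label{e:BCfamily}
\end{equation}
Since $N_k+S_{k-1}=\diag(w_{k-1},w_k,\ldots,w_k)$, this is a water-filling profile with levels $w_k$ and total power $P$. It is therefore a GNE, and its rates are $R_k=d_k\log(1+P)$.

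Define a second profile of total power $P$ through the increasing partial sums
\[
S'_k=\frac{w_{k+1}-1}{n}\diag(0,1,\ldots,1)\quad(1\le k<K),\qquad S'_K=\frac Pn I .
\]
For $k<K$, the last $n-1$ diagonal entries of $N_k+S'_k$ are at least $w_{k+1}/n$, and those of $N_k+S'_{k-1}$ are at most $(n+1)w_k/n$. Hence
\[
v_k(Q')\ge(n-1)\log\frac{w_{k+1}}{(n+1)w_k}=\alpha R_k-(n-1)\log(n+1).
\]
Player $K$ has the first coordinate to itself, so $v_K(Q')=\log(1+P/n)\ge\alpha R_K-\log n$. In all cases,
\begin{equation}
v_k(Q')\ge\alpha R_k-n\log(n+1).
\label{e:gain}
\end{equation}
As $P\to\infty$, every $R_k$ tends to infinity, so $\ell(R)>t$ for large $P$.
\end{IEEEproof}

\subsection{Discussion}

\begin{itemize}
\item For two receivers, $\alpha_{2,n}=(1+\sqrt{4n-3})/2$. For two antennas, (\ref{e:alpha}) reads $\alpha^K=\alpha^{K-1}+\cdots+1$, which gives $1.618$, $1.839$ and $1.928$ for $K=2,3,4$.
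\item At $\alpha=n$ the left side of (\ref{e:alpha}) equals $1-(1-1/n)^K$, while for $\alpha<n$ it exceeds $1$ once $K$ is large. Hence $\alpha_{K,n}\le n$ and $\alpha_{K,n}\to n$ as $K\to\infty$. At $\alpha=cn^{1-1/K}$ the left side tends to $c^{-K}$ as $n\to\infty$. Hence $\alpha_{K,n}\sim n^{1-1/K}$ for fixed $K$.
\item By Lemma \ref{lem:basic}(c), every other GNE of the channel (\ref{e:BCfamily}) gives some player a lower rate. The loss is thus not caused by a poor selection among equilibria.
\item Alignment is not essential in Theorem \ref{thm:upper}. Consider a BC with $n$ transmit antennas, unit white noise and channel matrices satisfying $H_1^{\top}H_1\succeq\cdots\succeq H_K^{\top}H_K\ne0$. Its capacity region is contained in that of the ADBC with $N_k=(H_k^{\top}H_k+\eta I)^{-1}$, $\eta>0$. Given a GNE of the original channel, take the GNE of this ADBC with the same individual powers. Best responses are unique, so by compactness and induction on $k$ they converge, with their rates, to those of the given GNE as $\eta\to0$. Inactive players stay inactive, and the bound $\alpha_{K,n}$ passes to the limit.
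\end{itemize}

\section{The Price of Anarchy of the Sum Power MAC Game}
\label{sec:MAC}

In the BC game, the strongest player sees no interference and the weaker players adapt to it. In the dual MAC these roles are reversed. We now show that this keeps the loss bounded, independently of $K$ and $n$.

\subsection{Upper Bounds}

\begin{thm}
\label{thm:MACupper}
For the dual MAC of every ADBC, every $P>0$ and every $R\in\EM(P)$, we have $\ell(R)\le2$.
\end{thm}
\begin{IEEEproof}
Let $T$ be the GNE, with levels $w_k$. By (\ref{e:wf}), $w_k\Sigma_k^{-1}\preceq N_k$ and $\Tr[N_kT_k]\le w_kR_k$. Put $\gamma_k=\max_{i\le k}w_i$, $\gamma_0=0$ and $\delta_k=\gamma_k-\gamma_{k-1}\ge0$. Then $0<P\le\gamma\cdot R$.

Given $k$, let $m\le k$ be the largest index with $\delta_m>0$, so that $\gamma_k=w_m$. Since $\Sigma_i\succeq\Sigma_m$ for $i\le m$,
\begin{equation}
\sum_{i\le k}\delta_i\Sigma_i^{-1}\preceq w_m\Sigma_m^{-1}\preceq N_m\preceq N_k .
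\label{e:dualfeas}
\end{equation}
Let $T'$ be feasible. Concavity of the log determinant and $\Sigma_i\succeq I$ give $\log|\Sigma'_i|\le\log|\Sigma_i|+\Tr[\Sigma_i^{-1}(\Sigma'_i-I)]$. Summing with the weights $\delta_i$ and using (\ref{e:dualfeas}),
\[
\gamma\cdot u(T')=\sum_i\delta_i\log|\Sigma'_i|
\le\gamma\cdot R+\sum_k\Tr\Bigl[\sum_{i\le k}\delta_i\Sigma_i^{-1}\,T'_k\Bigr]
\le\gamma\cdot R+P\le2\,\gamma\cdot R .
\]
Hence $u(T')\ge tR$ implies $t\le2$.
\end{IEEEproof}

A second bound, which we need in Section \ref{sec:duality}, shows that a fixed increase in power makes up for selfish play in the MAC.

\begin{prop}
\label{prop:power}
For every ADBC, if $R\in\mC(P)$ then $\pM(R)\le KP$.
\end{prop}
\begin{IEEEproof}
Let $T$ be the water-filling profile with rates $R$, let $P_k=\Tr[N_kT_k]$, and let $T'$ have total power at most $P$ and $u(T')\ge R$. The function $C_k(p)=\max\{\log|I+Y|:Y\succeq0,\ \Tr[N_kY]\le p\}$ is strictly increasing, and
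\[
C_k(P_k)\le\log|\Sigma_k|=\sum_{i\ge k}R_i\le\log|\Sigma'_k|\le C_k(P).
\]
The first inequality holds because $T_k$ maximizes $\log|\Sigma_{k+1}+Y|$ at power $P_k$ and $\Sigma_{k+1}\succeq I$. The last holds because $\Tr[N_k(\Sigma'_k-I)]\le\sum_{i\ge k}\Tr[N_iT'_i]\le P$. Thus $P_k\le P$ for every $k$.
\end{IEEEproof}

\subsection{A Matching Construction}

The next channel reverses the pattern of (\ref{e:BCfamily}): the users differ on the first coordinate and agree on all the others. The point that dominates the MAC equilibrium is itself a GNE of the BC game.

\begin{thm}
\label{thm:MAClower}
For every $t\in(1,2)$, there are $K$, $n$, an ADBC with diagonal noise covariances, a power $P$, and $R\in\EM(P)$ such that $t'R\in\EB(P)$ for some $t'\ge t$. In particular, the supremum of the loss in the MAC game, over the duals of all ADBCs, is exactly $2$.
\end{thm}
\begin{IEEEproof}
Fix $\epsilon>0$ with $t\epsilon<2(1-e^{-\epsilon})$. For integers $m$ and $n$ to be chosen, let $K=2m$ and
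\[
N_k=\diag(\nu_k,1,\ldots,1),\qquad \nu_k=e^{-(2m+1-k)\epsilon},\qquad P=2m(1-e^{-\epsilon}).
\]
In the MAC, take $\Sigma_k=N_k^{-1}$ for $k\le K$. Each player sees $Z=\diag(e^{-\epsilon},1,\ldots,1)$ and water-fills to level $1$ with power $1-e^{-\epsilon}$. This is a GNE with $R=(\epsilon,\ldots,\epsilon)$. By Lemma \ref{lem:basic}, it suffices to show that $\pB(tR)\le P$.

In the BC, let players $1,\ldots,m$ each obtain the rate $t\epsilon$ on the first coordinate alone. Their cumulative power obeys $s_k=e^{t\epsilon}s_{k-1}+(e^{t\epsilon}-1)\nu_k$ with $s_0=0$. Since $t>1$,
\[
s_m\le\sum_{i=1}^m\nu_i\,e^{(m-i+1)t\epsilon}\le m\,e^{-(2-t)m\epsilon}.
\]
Fix $m$ so large that $\nu_m+s_m\le1$ and $1+mt\epsilon<P$. The levels $\nu_k+s_k$ of these players are then at most $1$. Their strategies are therefore the water-filling ones, and $\Tr S_m\le1$.

A player $k>m$ could obtain the rate $t\epsilon$ by raising each of the last $n-1$ entries of the diagonal matrix $N_k+S_{k-1}$ by the factor $e^{t\epsilon/(n-1)}$. These entries sum to at most $n-1+\Tr S_{k-1}$. Water-filling needs no more power than this strategy, so
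\[
n-1+\Tr S_k\le e^{t\epsilon/(n-1)}\,(n-1+\Tr S_{k-1}).
\]
Hence $\pB(tR)=\Tr S_K\le n\,e^{mt\epsilon/(n-1)}-(n-1)$. As $n\to\infty$, the right side tends to $1+mt\epsilon<P$, so any sufficiently large $n$ will do.
\end{IEEEproof}

\section{Channels on which Every GNE is Pareto Optimal}
\label{sec:pareto}

The channels constructed above are extreme. We now show that some loss occurs on every ADBC outside a narrow class, and that this class is different for the two games.

\subsection{Necessary and Sufficient Conditions}

\begin{thm}
\label{thm:pareto}
Fix an ADBC.
\begin{enumerate}[(a)]
\item All GNEs of the BC game are Pareto-optimal for all $P$ if and only if every $N_k-N_1$ is a multiple of $I$.
\item All GNEs of the MAC game are Pareto-optimal for all $P$ if and only if every $N_k$ is a multiple of $N_1$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a) Suppose that $D=N_k-N_1$ is not a multiple of $I$. Take a water-filling profile in which only players $1$ and $k$ are active, with levels so large that $Q_1=w_1I-N_1\succ0$ and $Q_k=(w_k-w_1)I-D\succ0$. It is a GNE for its own total power. For symmetric $X$ and small $s$, the profile $(Q_1+sX,\,Q_k-sX)$ is feasible. The derivatives of $v_1$ and $v_k$ at $s=0$ are $\Tr X/w_1$ and $-\Tr[(w_1I+D)^{-1}X]$. These functionals of $X$ are linearly independent, so some $X$ raises both rates.

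Conversely, let $N_k=N_1+c_kI$ and let $Q$ be a GNE. By induction, $S_k=(b_kI-N_k)^{+}$ with $b_k=c_k+\max_{i\le k}(w_i-c_i)>0$. Let $Q'$ be feasible and put $\Delta_k=\log|N_k+S'_k|-\log|N_k+S_k|$. Fix $k<K$, let $c=c_{k+1}-c_k\ge0$, and let $\lambda_j$ and $\lambda'_j$ be the ordered eigenvalues of $N_k+S_k$ and $N_k+S'_k$. For each $j$, either $\lambda_j=b_k$, or $\lambda_j>b_k$ is the $j$th eigenvalue of $N_k$, in which case $\lambda'_j\ge\lambda_j$. Together with the convexity of $x\mapsto\log(e^x+c)$, this gives
\[
\log\frac{\lambda'_j+c}{\lambda_j+c}\ge\frac{\lambda_j}{\lambda_j+c}\log\frac{\lambda'_j}{\lambda_j}\ge\frac{b_k}{b_k+c}\log\frac{\lambda'_j}{\lambda_j}.
\]
Summing over $j$,
\[
\Delta_{k+1}\ge v_{k+1}(Q')-v_{k+1}(Q)+\frac{b_k}{b_k+c}\,\Delta_k ,
\]
while $\Delta_1=v_1(Q')-v_1(Q)$. If $v(Q')\ge v(Q)$ with a strict inequality in some coordinate, then $\Delta_K>0$. This is impossible, because $S_K$ is the water-filling solution for $N_K$ at power $P$.

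(b) Suppose that $N_k$ is not a multiple of $N_1$, so that $N_k$ and $D=N_k-N_1$ are linearly independent. Let only players $1$ and $k$ be active, with $\Sigma_1=w_1N_1^{-1}\succ\Sigma_k=w_kN_k^{-1}\succ I$. This is a water-filling profile. Along $(T_1+sY-sX,\,T_k+sX)$, the derivatives of $u_k$, of $u_1+u_k$ and of the total power at $s=0$ are
\[
\Tr[N_kX]/w_k,\qquad \Tr[N_1Y]/w_1,\qquad \Tr[DX]+\Tr[N_1Y].
\]
These functionals of $(X,Y)$ are linearly independent, so both rates can be raised while the power is lowered.

Conversely, let $N_k=c_kN_1$, with $c_0=0$. For any profile, put $W_k=N_1^{1/2}(\Sigma_k-I)N_1^{1/2}$. Then $\phi(W_k,N_1)=\sum_{i\ge k}u_i(T)$, and by (\ref{e:MACpower}) the total power is $\sum_k(c_k-c_{k-1})\Tr W_k$. At a GNE, backward induction gives $W_k=(b_kI-N_1)^{+}$ with $b_k=\max_{i\ge k}w_i/c_i$. Each $W_k$ thus has the least trace for its rate. A dominating profile would have $\Tr W'_k\ge\Tr W_k$ for all $k$, strictly for $k=1$, and would exceed the budget.
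\end{IEEEproof}

Both conditions hold when $n=1$, so the conclusion of \cite[Thm.~5]{YJM13} is correct for single antenna ADBCs. The argument in \cite{YJM13} compares the first order conditions of the game and of a weighted sum rate problem after multiplying them by $Q_k$ and taking traces. This matches one scalar equation per player, whereas for $n>1$ each of these conditions is a matrix equation.

\subsection{A Two User Example}

Let $N_1=\diag(1,2)$, $N_2=\diag(1,10)$ and $P=9$. The profile $Q_1=\diag(1,0)$, $Q_2=\diag(8,0)$ is a GNE of the BC game, with levels $(2,10)$ and rates $(\log2,\log5)$. The feasible profile $Q'_1=\diag(0,4)$, $Q'_2=\diag(5,0)$ has the strictly larger rates $(\log3,\log6)$.

Used as transmit covariances in the dual MAC, $Q'_1$ and $Q'_2$ are the water-filling solutions at level $6$ for $Z=\diag(6,2)$ and $Z=\diag(1,10)$. Hence $(\log3,\log6)\in\EM(9)$. By Lemma \ref{lem:basic}(c), this point is not in $\EB(9)$. This one channel therefore contradicts both Theorem 5 and Theorem 6 of \cite{YJM13}.

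\section{Limits of the Game Theoretic Duality between MAC and BC}
\label{sec:duality}

The transformation of \cite{Vishwanath03} preserves rates and feasibility. However, the transformed covariance of one user depends on the covariances of the others. A unilateral deviation in one game is therefore not unilateral in the other, and equilibria need not map to equilibria. We first determine when the two equilibrium regions agree, and then how far apart they can be.

\subsection{Exact Duality}

\begin{prop}
\label{prop:exact}
For an ADBC, $\EB(P)=\EM(P)$ for all $P$ if and only if the matrices $N_k$ are all equal or are all multiples of $I$.
\end{prop}
\begin{IEEEproof}
The regions agree for all $P$ if and only if $\pB=\pM$. Fix $k\ge2$, let $D=N_k-N_1$, and take $R_1=nx$, $R_k=ny$ and all other rates zero. For all large $x$ and $y$, both active players use covariances of full rank in both games. With $z=e^x|N_1|^{1/n}$, the two water-filling profiles are given by
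\begin{align*}
&N_1+S_1=zI, && N_k+S_k=e^y|zI+D|^{1/n}I,\\
&\Sigma_1=e^yz\,N_1^{-1}, && \Sigma_k=e^y|N_k|^{1/n}N_k^{-1}.
\end{align*}
Setting $c=|N_k|^{1/n}\Tr[DN_k^{-1}]/n$ and using (\ref{e:MACpower}), we find
\[
\pB(R)=ne^y|zI+D|^{1/n}-\Tr N_k,\qquad \pM(R)=ne^y(z+c)-\Tr N_k .
\]
If these agree, then $|zI+D|=(z+c)^n$ for all large $z$, so $D=cI$. If $c\neq0$, the definition of $c$ now says that the eigenvalues of $N_k^{-1}$ have equal arithmetic and geometric means. Then $N_k$ and $N_1$ are multiples of $I$. As $k$ is arbitrary, the condition is necessary.

Conversely, if all $N_k$ are equal, the proof of Theorem \ref{thm:pareto} shows that $\pB(R)$ and $\pM(R)$ both equal the single user water-filling power for the rate $\sum_kR_k$. If $N_k=\nu_kI$, with $\nu_0=0$, all covariances are multiples of $I$, and both powers equal $n\sum_k(\nu_k-\nu_{k-1})\bigl(e^{(R_k+\cdots+R_K)/n}-1\bigr)$.
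\end{IEEEproof}

\subsection{Approximate Duality}

\begin{thm}
\label{thm:duality}
Consider an ADBC with $K$ receivers and $n$ antennas and its dual MAC. If $R\in\EB(P)$ and $tR\in\EM(P)$, then
\[
\tfrac12\le t\le\alpha_{K,n}.
\]
The upper bound is the best possible for every $K$ and $n$. The lower bound cannot be replaced by a larger constant independent of $K$ and $n$. Both sharpness claims hold already for diagonal noise covariances.
\end{thm}
\begin{IEEEproof}
Both $R$ and $tR$ lie in $\mC(P)$, so the bounds follow from Theorems \ref{thm:upper} and \ref{thm:MACupper}. Theorem \ref{thm:MAClower} shows that $1/2$ is sharp. If $K=1$ or $n=1$, the upper bound is attained by Proposition \ref{prop:exact}.

Let $K,n\ge2$ and $0<\tau<\alpha_{K,n}$. Take the channel (\ref{e:BCfamily}), with $R$ and $Q'$ as in the proof of Theorem \ref{thm:lower}. Dividing $Q'$ by $K$ lowers the interference, and $\phi(X/K,Z)\ge\phi(X,Z)-n\log K$. Thus (\ref{e:gain}) gives
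\[
v_k(Q'/K)\ge\alpha_{K,n}R_k-n\log\bigl(K(n+1)\bigr).
\]
For large $P$ we conclude that $\tau R\in\mC(P/K)$. By Proposition \ref{prop:power}, $\pM(\tau R)\le P$, so $tR\in\EM(P)$ for some $t\ge\tau$.
\end{IEEEproof}

\subsection{The Role of the Encoding Order}

Finally, we show that the ordering (\ref{e:degraded}) cannot be dropped. Keep the definitions of the two games, but let $N_2\preceq N_1$. This is a degraded channel operated in the opposite order.

\begin{prop}
\label{prop:order}
Let $K=n=2$ and $t>1$. There are diagonal $N_1\succeq N_2\succ0$, a power $P$ and $R\in\EB(P)$ such that $t'R\in\EM(P)$ for some $t'\ge t$. The same holds with the two games interchanged.
\end{prop}
\begin{IEEEproof}
Choose $y$ with $2(e^y-1)\ge e^{2t}$, and let $R=(2,2y)$ and $\eta=e^{-2ty}$.

First let $N_1=I$ and $N_2=\diag(\eta^2,\eta)$. In the BC at rates $R$, we have $Q_1=(e-1)I$. Player $2$ then sees $Z\succeq I$, so $\pB(R)\ge2(e^y-1)$. In the MAC at rates $tR$, player $2$ uses only the first coordinate, with power less than $1$. Player $1$ can obtain its rate on the second coordinate with power $e^{2t}-1$. Hence $\pM(tR)\le e^{2t}\le\pB(R)$, and we take $P=\pB(R)$.

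Next let $N_1=\diag(1,e^{2t})$ and $N_2=\eta I$. In the MAC at rates $R$, we have $\Sigma_2=e^yI$. Player $1$ then sees $Z\succeq e^yI$, so $\pM(R)\ge2e^y(e-1)$. In the BC at rates $tR$, player $1$ uses only the first coordinate, with power $e^{2t}-1$. Player $2$ can obtain its rate on the second coordinate with power less than $1$. Hence $\pB(tR)\le e^{2t}\le\pM(R)$, and we take $P=\pM(R)$.
\end{IEEEproof}

The transformation of \cite{Vishwanath03} does not require degradedness, so in each case $t'R$ is also achievable in the game in which $R$ is an equilibrium. Under the opposite order, a GNE of either game can thus be arbitrarily far from the boundary of the region achievable with that same order.

\section{Conclusions}
\label{sec:conclusions}

We determined the worst case loss of selfish signaling on aligned and degraded BCs with a sum power constraint and the capacity-achieving encoding order. It is exactly $\alpha_{K,n}$ in the BC game, while its supremum over all $K$ and $n$ in the dual MAC game is $2$. The same two constants describe the gap between the equilibrium regions of the two games. Pareto-optimality of all equilibria and exact duality hold at all powers only on explicit narrow classes, which include the single antenna channels. Our results concern pure equilibria without time sharing among them. The exact loss of the MAC game for fixed $K$ and $n$ remains open, as does the loss when the regulator may also choose the encoding order.

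\end{document}
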